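# A Hemisphere Criterion for Expert Recovery in Cosine Router Mixture of Experts of Unbounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The cosine router was designed to make the experts of a Mixture of Experts (MoE) specialize. Existing theory suggests that it estimates experts very slowly unless its norms are perturbed. We study this question without any bound on the number of fitted experts and reach the opposite conclusion.

For analytic experts, the unperturbed cosine router is identifiable among all mixing measures if and only if no open hemisphere contains all the true embeddings. When the origin lies in the relative interior of their convex hull, unpenalized least squares recovers the routing probabilities and merged polynomial experts at rate $n^{-1/2}$, and the embeddings at rate $n^{-1/4}$. These rates are optimal, and their constants do not depend on the number of fitted experts. When the origin lies on the relative boundary, recovery is consistent but can be logarithmically slow. For the perturbed cosine router and the linear router, $O(\log n/\log\log n)$ experts already rule out every polynomial rate.

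The proofs rest on a rigidity theorem for ratios of exponential sums on the complexified sphere.

## 1 Introduction

An MoE (Jacobs et al., 1991) averages several expert functions with input-dependent weights, which are computed by a router. The cosine router of Chi et al. (2022) normalizes both the token and the expert embeddings before comparing them. Its purpose is to prevent representation collapse in models with many experts.

Nguyen et al. (2025) gave the first statistical analysis of this router. They concluded that its expert estimation rates may be logarithmic, and that adding positive constants to the two norms restores polynomial rates. However, their lower bound comes from rescaling an embedding, which changes neither the routing probabilities nor the experts. It therefore does not settle what the normalization does to expert recovery.

That work belongs to a line of results that bound a parameter loss by the prediction error (Nguyen et al., 2023; 2024; 2026). To our knowledge, all such inverse bounds for MoE fix an upper bound on the number of fitted experts. Ghosh et al. (2026) track this number explicitly, but they study prediction.

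The closest result without such a bound concerns ordinary mixtures. Zhang and Volgushev (2026) show that the nonparametric maximum likelihood estimator for Gaussian and Poisson mixtures attains parametric rates at a finitely supported truth. In those models, identifiability among all mixing measures is classical. For a softmax MoE it can fail, because translating the embeddings (Nguyen et al., 2023) or replicating them along a common shift (Zhang and Zhang, 2026) leaves the model unchanged.

We ask whether the cosine router alone forces an arbitrarily wide model to find the true router and experts.

**Problem setting.** Fix $d\ge3$ and an inverse temperature $\kappa>0$. Let $S$ be the unit sphere of $\mathbb R^d$, and let $\mathcal H$ be a class of experts. A *mixing measure* is a probability measure $G$ on $S\times\mathcal H$. Its regression function is
$$
f_G(x)=\frac{\int \exp(\kappa\, b\cdot x/\|x\|)\,h(x)\,dG(b,h)}{\int \exp(\kappa\, b\cdot x/\|x\|)\,dG(b,h)} .\tag{1}
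$$
For $\kappa=1$ and finitely supported $G$, this is the model of Nguyen et al. (2025), with $b=\beta_1/\|\beta_1\|$ and masses proportional to $e^{\beta_0}$.

We observe $Y_i=f_{G_*}(X_i)+\varepsilon_i$ for $i\le n$. The tokens $X_i$ are i.i.d. with law $\mu$. The noise is i.i.d. centred Gaussian and independent of the tokens. The truth is
$$
G_*=\sum_{j=1}^{k_*}w_j\,\delta_{(b_j,h_j)},\qquad k_*\ge2,\quad w_j>0,\quad b_1,\dots,b_{k_*}\text{ distinct}.
$$

**Least squares estimation.** Throughout, $\widehat G_n$ is any measurable estimator satisfying
$$
\sum_{i=1}^n\big(Y_i-f_{\widehat G_n}(X_i)\big)^2\le\sum_{i=1}^n\big(Y_i-f_{G_*}(X_i)\big)^2.\tag{2}
$$
This includes least squares over measures with at most $k$ atoms for every $k=k(n)\ge k_*$, and least squares over all mixing measures.

**Universal assumptions.**

*(A.1) Tokens.* The law $\mu$ has a Lebesgue density and is supported in $\mathcal X=\{\|x\|\le R\}$.

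*(A.2) Analytic experts.* The functions in $\mathcal H$ are real on $\mathcal X$. They extend to a uniformly bounded holomorphic family on a convex complex neighbourhood of $[-R,R]^d$. We take $\mathcal H$ closed, hence compact, under locally uniform convergence.

*(A.3) Distinct experts.* For $i\ne j$, no nondegenerate complex quadratic form divides every homogeneous term of the Taylor series of $h_i-h_j$ at the origin.

Assumption (A.2) covers polynomial experts and any fixed network architecture with bounded weights and tanh, sigmoid, GELU or SiLU activations.

Assumption (A.3) holds whenever every two true experts differ in value or gradient at the origin. It also holds for any distinct experts of the form $(a\cdot x+c)^p$, since each homogeneous term of a difference then splits into linear factors over $\mathbb C$. It cannot be weakened to $h_i\ne h_j$ (Appendix C.4). No strong identifiability condition is needed.

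**Technical challenges.** The ratio (1) determines its numerator and denominator only up to a common factor. In addition, for $u\in S$ the routing kernel satisfies
$$
\Delta_b\,e^{\kappa b\cdot u}=\kappa^2e^{\kappa b\cdot u}.\tag{3}
$$
Because of (3), an embedding inside the unit ball can be replaced exactly by a positive measure spread over the whole sphere. Linear independence of finitely many derivatives cannot exclude such replacements. We instead continue the model to the complex quadric $u\cdot u=1$ and prove that every admissible common factor is a polynomial. Positivity of the mixing measure then determines that polynomial.

**Main contributions.** Let $\mathcal K=\operatorname{conv}\{b_1,\dots,b_{k_*}\}$.

1. **Cosine router.** The position of the origin relative to $\mathcal K$ separates three regimes: parametric recovery, consistent but slow recovery, and non-identifiability.
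2. **Perturbed cosine router.** Perturbing the norm of the embeddings destroys the parametric regime, wherever the true embeddings point.

**Table 1.** Recovery with an unrestricted number of experts. The first row is for polynomial experts, and Theorem 4 gives its analytic version. The lower bounds in the second row use the condition in Theorem 5(b).

| Router | Origin | Merged experts | Embeddings |
|---|---|---|---|
| Cosine | relative interior of $\mathcal K$ | $n^{-1/2}$ | $n^{-1/4}$ |
| Cosine | relative boundary of $\mathcal K$ | consistent, at best $(\frac{\log\log n}{\log n})^{d}$ | consistent, at best $(\frac{\log\log n}{\log n})^{d/2}$ |
| Cosine | outside $\mathcal K$ | not identifiable | not identifiable |
| Perturbed or linear | anywhere | at best $n^{-C/\log\log n}$ | not identifiable |

**Outline.** Sections 2 and 3 treat the two routers. Section 4 discusses consequences for design, and Section 5 concludes. All proofs are in the appendices.

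**Notations.** We write $f_*=f_{G_*}$. The product $u\cdot v=\sum u_iv_i$ is bilinear, also on $\mathbb C^d$. The uniform probability measure on $S$ is $\sigma$. The norm $\|\cdot\|_\infty$ is taken over $\mathcal X\setminus\{0\}$, and $W_2$ is the quadratic Wasserstein distance. The homogeneous Taylor term of degree $\ell$ of $h$ is $h^{[\ell]}$. Constants may depend on $G_*,\mathcal H,\mu,\kappa,d$ and the noise level. They never depend on $n$, on $G$, or on the number of atoms of $G$.

## 2 Cosine Router Mixture of Experts

We begin with prediction, which is nearly parametric for every configuration of embeddings.

**Theorem 1.** $\|f_{\widehat G_n}-f_*\|_{L^2(\mu)}=O_P\big(\sqrt{(\log n)^{d+2}/n}\big)$.

To describe recovery, let $V_1,\dots,V_{k_*}$ be the Voronoi partition of $S$ generated by the $b_j$. We identify $V_j$ with $V_j\times\mathcal H$. Let $\Pi_G$ be the law of $b$ under $G$, and put
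$$
P_j^G(x)=\frac{\int_{V_j}e^{\kappa b\cdot x/\|x\|}\,dG}{\int e^{\kappa b\cdot x/\|x\|}\,dG},
\qquad
\bar h_j^G=\frac1{G(V_j)}\int_{V_j}h\,dG .
$$
These are the *routing probability* and the *merged expert* of cell $j$. We set $\bar h^G_j=0$ if $G(V_j)=0$.

Merging cannot be avoided in general, because experts that share an embedding enter (1) only through their average. Hai et al. (2025) also merge fitted experts, in Gaussian MoE of bounded width.

**Theorem 2.** Suppose that $0\in\mathcal K$. If $f_G=f_*$ $\mu$-almost everywhere, then $\Pi_G=\Pi_{G_*}$ and $\bar h_j^G=h_j$ for every $j$. Moreover, $W_2(\Pi_{\widehat G_n},\Pi_{G_*})$ and $\max_j\|\bar h_j^{\widehat G_n}-h_j\|_\infty$ tend to zero in probability.

**Voronoi loss.** For rates we use a moment version of the Voronoi losses of Manole and Ho (2022). Define
$$
a_j=G(V_j)-w_j,\qquad m_j=\int_{V_j}(b-b_j)\,dG,\qquad s_j=\int_{V_j}\|b-b_j\|^2\,dG,
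$$
$$
g_j=\int_{V_j}(h-h_j)\,dG,\qquad q_j(x)=\int_{V_j}\big((b-b_j)\cdot x\big)\big(h(x)-h_j(x)\big)\,dG .
$$
With $\bar m=\sum_jm_j$, let
$$
\mathcal L(G)=\sum_{j=1}^{k_*}\Big(|a_j|+\|m_j-w_j\bar m\|+s_j+\|g_j\|_\infty+\|q_j\|_\infty\Big).
$$
Our main result shows that this loss is equivalent to the prediction error.

**Theorem 3.** Suppose that $0$ lies in the relative interior of $\mathcal K$, and that $\mathcal H$ consists of polynomials of degree at most $p$.

(a) For every mixing measure $G$,
$$
c\,\mathcal L(G)\le\|f_G-f_*\|_{L^2(\mu)}\le C\,\mathcal L(G)
$$
and
$$
W_2^2(\Pi_G,\Pi_{G_*})+\max_j\|P_j^G-P_j^{G_*}\|_\infty+\max_j\|\bar h_j^G-h_j\|_\infty\le C\,\mathcal L(G).\tag{4}
$$

(b) Every estimator satisfying (2) has $\mathbb E\,\mathcal L(\widehat G_n)\le Cn^{-1/2}$.

Three comments follow.

**(i) Rates.** Routing probabilities and merged experts converge at rate $n^{-1/2}$, and embeddings at rate $n^{-1/4}$. This includes constant and linear experts. The prediction error is also of order $n^{-1/2}$, with no logarithm, although the fitted class is infinite-dimensional.

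**(ii) Optimality.** Move mass $n^{-1/2}$ from $(b_1,h_1)$ to $(b_2,h_1)$. The Kullback–Leibler divergence between the two sample laws stays bounded, while each term on the left of (4) is of order $n^{-1/2}$. By Le Cam's two-point bound, none of the three rates can be improved, even with $k_*+1$ experts.

**(iii) Choice of cells.** The mass outside fixed neighbourhoods of the $b_j$ is $O(\mathcal L(G))$. Hence (4) holds for any partition that assigns these neighbourhoods to the correct cells.

The cosine router is constant along rays from the origin. This lets us transfer Theorem 3 to neural experts.

**Theorem 4.** Suppose that $0$ lies in the relative interior of $\mathcal K$, and that the density of $\mu$ is bounded away from zero near the origin. For every $p$ there is a constant $C_p$ such that
$$
W_2^2(\Pi_{\widehat G_n},\Pi_{G_*})+\max_j\|P_j^{\widehat G_n}-P_j^{G_*}\|_\infty+\max_{j,\,|\alpha|\le p}\big|\partial^\alpha(\bar h_j^{\widehat G_n}-h_j)(0)\big|
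=O_P\!\Big(\frac{(\log n)^{C_p}}{\sqrt n}\Big).
$$

For instance, the parameters of an expert $\tanh(a\cdot x+c)$ are smooth functions of its value and gradient at the origin. They can therefore be read off the merged expert at this rate.

We now turn to the other two regimes. Put $L_n=\lceil3\log n/\log\log n\rceil$.

**Definition 1.** A sequence of mixing measures $G_n$ is a *twin* of $G_*$ if $\|f_{G_n}-f_*\|_\infty\le n^{-2}$ for all large $n$.

The sample laws under $G_*$ and a twin have total variation distance tending to zero. Suppose a quantity differs by $\delta_n$ between the two models. Then every estimator of it errs by at least $\delta_n/2$, with probability at least $1/2-o(1)$, under one of them.

**Theorem 5.** (a) Suppose that $0\notin\mathcal K$. There is a mixing measure $G$ with $f_G=f_*$, $\Pi_G\ge c\sigma$, and $\bar h^G_j\ne h_j$ for some $j$. There is also a twin with $O(L_n^{d-1})$ atoms such that
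$$
W_2^2(\Pi_{G_n},\Pi_{G_*})\ge c\quad\text{and}\quad\max_j\|\bar h_j^{G_n}-h_j\|_\infty\ge c .
$$

(b) Suppose that $0$ lies on the relative boundary of $\mathcal K$. Suppose also that, for some $t_0>0$, we have $h_i+t_0(h_i-h_j)\in\operatorname{conv}\mathcal H$ for all $i,j$. Then there is a twin with $O(L_n^{d-1})$ atoms for which both quantities above are at least $cL_n^{-d}$.

The extra condition in (b) holds, for example, for linear experts with interior true parameters. Thus logarithmically slow expert estimation does occur under the cosine router, for instance at the embeddings $\{e_1,-e_1,e_2\}$. Adding a true expert at $-e_2$ restores the rate $n^{-1/2}$.

## 3 Perturbed Cosine Router Mixture of Experts

The perturbed router has logits $\kappa\,b\cdot T(x)$, where
$$
b=\frac{\beta_1}{\|\beta_1\|+\tau_1},\qquad T(x)=\frac{x}{\|x\|+\tau_2},\qquad\tau_1>0,\ \tau_2\ge0 .
$$
The map $\beta_1\mapsto b$ is a homeomorphism onto the open unit ball. So the effective embedding $b$ can now move in every direction.

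In this section, $T$ is any bounded measurable map and $b$ ranges over a bounded set $B\subset\mathbb R^d$. We define $f_G$ by (1) with $T(x)$ in place of $x/\|x\|$, and we take the Voronoi cells in $B$. The linear router is the case $T(x)=x$.

**Theorem 6.** Suppose that $b_1,\dots,b_{k_*}$ are interior points of $B$. Then $f_G=f_*$ does not imply $\Pi_G=\Pi_{G_*}$. Moreover, $G_*$ has a twin with at most $k_*(L_n+1)+1$ atoms such that
$$
\|\bar h_2^{G_n}-h_2\|_\infty\ge n^{-C/\log\log n}.
$$

The first assertion is the familiar translation invariance of the softmax. It shows that Theorem 4 of Nguyen et al. (2025) cannot hold as stated at interior parameters, since fixing one bias does not remove this invariance.

The second assertion concerns the merged experts, which are unchanged by small translations and small common replications. It shows that no estimator attains a polynomial rate under both $G_*$ and its twin.

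## 4 Practical Implications

**1. Number of experts.** In the setting of Theorem 3, overestimating the number of experts costs at most a constant factor, however large the overestimate. No penalty or model selection is needed.

**2. Router design.** The benefit comes from the exact constraint $\|b\|=1$ at the true temperature. Perturbing the norm removes that constraint. So does fitting with a larger $\kappa$ than the true one, since the true embeddings then lie inside the ball and Lemma 2(a) below spreads each of them over the sphere. These statements concern recovery. They do not conflict with the gains in predictive accuracy reported for the perturbed router.

**3. Routing dimension.** Suppose the true embeddings are independent and uniform on $S$. By Wendel (1962), the parametric regime then has probability $1-2^{1-k_*}\sum_{i<d}\binom{k_*-1}{i}$. In high dimension this probability passes from near zero to near one around $k_*=2d$. This gives a statistical reason to route in a low-dimensional space.

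## 5 Conclusion

The cosine router identifies its embeddings and merged experts at unbounded width exactly when no open hemisphere contains the true embeddings. When the origin is in the relative interior of their convex hull, least squares attains the optimal rates for polynomial experts. The perturbed and linear routers have no such regime at interior parameters.

Several limitations remain. The model is dense and well specified, its temperature is known, and the constants depend on $G_*$. The upper bounds do not cover ReLU experts or $d=2$. In the boundary regime we prove consistency and a logarithmic lower bound, but no matching upper bound. Finally, the lower bounds compare two models, so they do not prevent a penalized estimator from doing better at $G_*$ alone.

## Appendix A. Proof of Results for Cosine Router MoE

For polynomial experts of degree at most $p$, define the entire functions
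$$
D_G(u)=\int e^{\kappa b\cdot u}\,dG,\qquad N_{G,\ell}(u)=\int e^{\kappa b\cdot u}h^{[\ell]}(u)\,dG .
$$
We write $D_*$ and $N_{*,\ell}$ when $G=G_*$. For $u\in S$ and $r>0$,
$$
f_G(ru)-f_*(ru)=\sum_{\ell=0}^pr^\ell\,\frac{N_{G,\ell}D_*-N_{*,\ell}D_G}{D_GD_*}(u).\tag{5}
$$

Let $Q=\{u\in\mathbb C^d:u\cdot u=1\}$. This connected complex manifold is the union, over $\omega\in S$, of the hyperboloids
$$
\Gamma_\omega=\big\{t\omega+i\zeta:\ \zeta\in\omega^\perp\subset\mathbb R^d,\ t=\sqrt{1+\|\zeta\|^2}\big\}.
$$
For $u\in Q$ we always write $t=\|\operatorname{Re}u\|$, so that $\|u\|^2=2t^2-1$. Limits on $\Gamma_\omega$ are taken as $t\to\infty$.

A holomorphic function on $Q$ that vanishes on $S$, or on one $\Gamma_\omega$, vanishes identically. Indeed, use the coordinates orthogonal to $\omega$ as a chart near $\omega$. In that chart, $S$ consists of the real points and $\Gamma_\omega$ of the imaginary points.

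We need three results, all proved in Appendix C.

**Lemma 1.** (a) Let $m\ge0$ be an integer. A polynomial that is $o(t^m)$ on some $\Gamma_\omega$ agrees on $Q$ with a polynomial of degree less than $m$. For $m=0$, it vanishes on $Q$.

(b) If $P_1,\dots,P_{k_*}$ are polynomials and $\sum_jP_j(u)e^{\kappa b_j\cdot u}=0$ on $Q$, then every $P_j$ vanishes on $Q$.

**Proposition 1 (Rigidity).** Suppose that $0\in\mathcal K$ and that the true experts are polynomials of degree at most $p$. Let $D,N_0,\dots,N_p$ be holomorphic on $Q$ and satisfy
$$
|D|\le Ct^2e^{\kappa t},\qquad N_\ell D_*=N_{*,\ell}D\quad(0\le\ell\le p).
$$
Then there is a polynomial $E$ such that $D=ED_*$ and $N_\ell=EN_{*,\ell}$ on $Q$.

**Lemma 2 (Sweeping).** (a) For $\|y\|<1$ there is a finite measure $\varpi_y\ge c(1-\|y\|)\sigma$ on $S$ such that $\int e^{\kappa b\cdot u}\,d\varpi_y(b)=e^{\kappa y\cdot u}$ for all $u\in S$.

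(b) Let $L\ge1$ be an integer, and let $\|y\|=1+\eta$ with $0\le\eta\le1/L$. There is a continuous function $\phi$ on $S$ with $|\phi|\le C\eta L^d$ such that
$$
\sup_{u\in S}\Big|e^{\kappa y\cdot u}-e^{\kappa y\cdot u/\|y\|}-\int e^{\kappa b\cdot u}\phi(b)\,d\sigma(b)\Big|\le\frac{C^L}{L!}.
$$

**Truncation.** For analytic experts, let $G^{(p)}$ be the image of $G$ under $h\mapsto\sum_{\ell\le p}h^{[\ell]}$. Then $f_{G^{(p)}}(ru)$ is the Taylor polynomial of degree $p$ of $r\mapsto f_G(ru)$. The truncated experts form a bounded set, by Cauchy's estimates. The truncated true experts satisfy (A.3) for all large $p$, because a nonzero homogeneous term has only finitely many irreducible factors.

### A.1 Proof of Theorem 1

The function $(r,u)\mapsto\int e^{\kappa b\cdot u}h(ru)\,dG/D_G(u)$ is holomorphic and bounded, uniformly in $G$, on a fixed complex neighbourhood of $[0,R]\times[-1,1]^d$. Here we use that $\operatorname{Re}D_G\ge c$ when $\operatorname{Im}u$ is small.

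Truncating its Chebyshev series at degree $L$ in each variable leaves an error of at most $Ce^{-cL}$. Hence $\{f_G\}$ has a $1/n$-net in $\|\cdot\|_\infty$ whose cardinality has logarithm $O((\log n)^{d+2})$.

For $f$ in the net, put $\xi_i=(f-f_*)^2(X_i)-2\varepsilon_i(f-f_*)(X_i)$. These variables have mean $\|f-f_*\|^2_{L^2(\mu)}$. They satisfy Bernstein's condition with variance $O(\|f-f_*\|^2_{L^2(\mu)})$ and scale $O(1)$. By a union bound, with probability tending to one,
$$
\|f-f_*\|_{L^2(\mu)}^2\le\frac2n\sum_i\xi_i+\frac{C(\log n)^{d+2}}n
$$
for all $f$ in the net. At the net point nearest to $f_{\widehat G_n}$, inequality (2) gives $n^{-1}\sum_i\xi_i\le O_P(1/n)$. ∎

### A.2 Proof of Theorem 2

Both $f_G$ and $f_*$ are real analytic on the punctured ball. By (A.1), they agree everywhere on it. By truncation, it suffices to treat polynomial experts.

Equation (5) gives $N_{G,\ell}D_*=N_{*,\ell}D_G$ on $S$, and hence on $Q$. Since $|D_G|\le e^{\kappa t}$, Proposition 1 gives $D_G=ED_*$ for a polynomial $E$.

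On $\Gamma_{b_j}$, dominated convergence gives $e^{-\kappa t}D_G\to\Pi_G(\{b_j\})$ and $e^{-\kappa t}D_*\to w_j$. By Lemma 1(a), $E$ is the constant $\Pi_G(\{b_j\})/w_j$, for every $j$. Therefore
$$
0=D_G-ED_*=\int_{S\setminus\{b_1,\dots,b_{k_*}\}}e^{\kappa b\cdot u}\,d\Pi_G(b).
$$
Taking $u$ real shows that $\Pi_G$ has no mass off the $b_j$. So $E=1$ and $\Pi_G=\Pi_{G_*}$. Now $N_{G,\ell}=N_{*,\ell}$ on $Q$, and Lemma 1(b) gives $\bar h_j^G=h_j$.

For consistency, suppose that $\|f_{G_n}-f_*\|_{L^2(\mu)}\to0$. Since $S\times\mathcal H$ is compact, every subsequence of $G_n$ has a weak limit point $G$, and this limit satisfies $f_G=f_*$. By the first part, $G$ gives no mass to the boundaries of the cells.

It follows that $\Pi_{G_n}\to\Pi_{G_*}$ and that $\bar h_j^{G_n}\to h_j$ pointwise. The latter convergence is uniform by equicontinuity. Theorem 1 completes the proof. ∎

### A.3 Proof of Theorem 3

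Choose $\lambda_j>0$ with $\sum_j\lambda_j=1$ and $\sum_j\lambda_jb_j=0$. Put $\psi(z)=e^z-1-z$.

**Step 1: Expansion.** Define
$$
D_G^\circ=D_G-(1+\kappa\bar m\cdot u)D_*,\qquad N^\circ_{G,\ell}=N_{G,\ell}-(1+\kappa\bar m\cdot u)N_{*,\ell}.
$$
The numerators in (5) equal $N^\circ_{G,\ell}D_*-N_{*,\ell}D^\circ_G$. Direct expansion gives $D_G^\circ=\sum_je^{\kappa b_j\cdot u}\Psi_j^G(u)$, where
$$
\Psi_j^G(u)=a_j+\kappa(m_j-w_j\bar m)\cdot u+\int_{V_j}\psi\big(\kappa(b-b_j)\cdot u\big)\,dG .
$$
It also gives
$$
N^\circ_{G,\ell}=\sum_je^{\kappa b_j\cdot u}\Big[h_j^{[\ell]}\Psi^G_j+g_j^{[\ell]}+\kappa q_j^{[\ell+1]}+\int_{V_j}(h-h_j)^{[\ell]}\,\psi\big(\kappa(b-b_j)\cdot u\big)\,dG\Big].\tag{6}
$$
Taylor's formula yields
$$
\big|e^{\kappa b_j\cdot u}\psi(\kappa(b-b_j)\cdot u)\big|\le\tfrac{\kappa^2}2\|b-b_j\|^2\|u\|^2\max\big(e^{\kappa b\cdot\operatorname{Re}u},e^{\kappa b_j\cdot\operatorname{Re}u}\big).\tag{7}
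$$
Thus $D_G^\circ$ and $N^\circ_{G,\ell}$ are $O(\mathcal L(G))$ on compact subsets of $\mathbb C^d$. By (5), $\|f_G-f_*\|_\infty\le C\mathcal L(G)$.

We next prove (4). Moving the mass of each cell to its centre and then correcting the weights gives $W_2^2\le C\sum_j(s_j+|a_j|)$.

For the routing probabilities, note that on $S$,
$$
\int_{V_j}e^{\kappa b\cdot u}\,dG=(1+\kappa\bar m\cdot u)w_je^{\kappa b_j\cdot u}+O(\mathcal L(G)).
$$
The leading terms cancel when $P_j^G-P_j^{G_*}$ is put over a common denominator.

For the merged experts, if $\mathcal L(G)\le w_j/2$, then $G(V_j)\ge w_j/2$ and $\bar h_j^G-h_j=g_j/G(V_j)$. Otherwise the bound follows from the boundedness of $\mathcal H$.

**Step 2: Passage to the limit.** Suppose the lower bound in (a) fails. Then there are $G_n$ with $\mathcal L_n=\mathcal L(G_n)>0$ and $\|f_{G_n}-f_*\|_{L^2(\mu)}/\mathcal L_n\to0$.

On $V_j\setminus\{b_j\}$, write $b=b_j+rv$ with $r>0$ and $v\in S$. The pair $(r,v)$ lies in the compact set
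$$
\Omega_j=\{(r,v)\in[0,2]\times S:\ v\cdot b_j=-r/2,\ b_j+rv\in\overline V_j\}.
$$
The measures $\mathcal L_n^{-1}\|b-b_j\|^2\,\Pi_{G_n}|_{V_j}$ have mass at most one. Along a subsequence, their images on $\Omega_j$ converge weakly to a measure $\nu_j$. We may also assume that
$$
\mathcal L_n^{-1}\big(a_j,\ m_j-w_j\bar m,\ g_j,\ q_j\big)\to(\alpha_j,\gamma_j,\tilde g_j,\tilde q_j).
$$
The limits satisfy $\sum_j\alpha_j=0$, $\sum_j\gamma_j=0$, and
$$
\sum_j\big(|\alpha_j|+\|\gamma_j\|+\nu_j(\Omega_j)+\|\tilde g_j\|_\infty+\|\tilde q_j\|_\infty\big)=1.\tag{8}
$$
Because all embeddings have unit norm, $b_j\cdot m_j=-s_j/2$. Together with $\sum_j\lambda_jb_j=0$, this gives
$$
\sum_j\frac{\lambda_j}{w_j}\Big(b_j\cdot\gamma_j+\tfrac12\nu_j(\Omega_j)\Big)=0.\tag{9}
$$

The function $r^{-2}\psi(\kappa rv\cdot u)$ extends continuously to $r=0$. Hence $\Psi^{G_n}_j/\mathcal L_n$ converges to a function of Lévy–Khintchine form,
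$$
\Psi_j(u)=\alpha_j+\kappa\gamma_j\cdot u+\tfrac{\kappa^2}2\,u\cdot\Sigma_ju+J_j(u),
$$
where
$$
\Sigma_j=\int_{r=0}vv^\top d\nu_j,\qquad J_j(u)=\int_{r>0}r^{-2}\psi(\kappa rv\cdot u)\,d\nu_j .
$$
Note that $\Sigma_j\succeq0$ and $\Sigma_jb_j=0$.

Put $D=\sum_je^{\kappa b_j\cdot u}\Psi_j$. By (7), $|D|\le Ct^2e^{\kappa t}$ on $Q$. By Montel's theorem, we may assume that $N^\circ_{G_n,\ell}/\mathcal L_n$ converges locally uniformly to an entire function $N_\ell$.

The denominators in (5) are at most $e^{2\kappa}$. Therefore $\sum_\ell\|x\|^\ell(N_\ell D_*-N_{*,\ell}D)(x/\|x\|)=0$ for $\mu$-almost every $x$. By analyticity, $N_\ell D_*=N_{*,\ell}D$ on $S$, and hence on $Q$. Proposition 1 gives a polynomial $E$, real on $S$, with $D=ED_*$ and $N_\ell=EN_{*,\ell}$.

For $i\ne j$, all points $b\in\overline V_i$ satisfy $b\cdot b_j\le1-c$. So by (7), cell $i$ contributes $O(t^2e^{-c\kappa t})$ to $e^{-\kappa t}D$ on $\Gamma_{b_j}$. Similarly, $e^{-\kappa t}D_*-w_j$ is exponentially small there. Since $E$ is a polynomial,
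$$
\Psi_j(u)-w_jE(u)\to0\quad\text{on }\Gamma_{b_j}.\tag{10}
$$

**Step 3: The router terms vanish.** On $\Gamma_{b_j}$ we have $\operatorname{Re}(\kappa rv\cdot u)=-\kappa r^2t/2\le0$. For $\operatorname{Re}z\le0$ we have $|\psi(z)|\le\min(|z|^2/2,2|z|)$. Hence
$$
|J_j|\le C\int_{r>0}\min(t^2,t/r)\,d\nu_j=o(t^2).
$$
By (10) and Lemma 1(a), the function $E-\frac{\kappa^2}{2w_j}u\cdot\Sigma_ju$ is affine on $Q$.

Comparing even parts on $S$ shows that $\Sigma_i/w_i-\Sigma_j/w_j$ is a multiple of the identity. Both matrices have smallest eigenvalue zero, so they are equal. Thus $\Sigma_j=w_j\Sigma$ for a single $\Sigma\succeq0$, and on $Q$,
$$
E=\alpha+\kappa\gamma\cdot u+\tfrac{\kappa^2}2\,u\cdot\Sigma u
$$
for some $\alpha\in\mathbb R$ and $\gamma\in\mathbb R^d$.

Put $\alpha_j'=\alpha_j-w_j\alpha$ and $\gamma_j'=\gamma_j-w_j\gamma$. The real part of (10) reads
$$
\alpha_j'+\kappa t\,\eta_j-I_j(u)\to0,\tag{11}
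$$
where
$$
\eta_j=b_j\cdot\gamma_j'+\tfrac12\nu_j(r>0),\qquad I_j(u)=\int_{r>0}\frac{1-\operatorname{Re}e^{\kappa rv\cdot u}}{r^2}\,d\nu_j\ge0 .
$$
It follows that $\eta_j\ge0$. On the other hand, (9) becomes
$$
\sum_j\frac{\lambda_j}{w_j}\eta_j+\tfrac12\operatorname{tr}\Sigma=0 .
$$
Every $\lambda_j$ is positive, so all the $\eta_j$ vanish and $\Sigma=0$. This is the step that needs the relative interior. In particular, $\nu_j(r=0)=0$.

Now (11) says that $I_j\to\alpha_j'$. The integrand of $I_j$ tends to $r^{-2}$ and is at most $2r^{-2}$. Fatou's lemma, followed by dominated convergence, gives $\alpha_j'=\int r^{-2}\,d\nu_j<\infty$. Consequently, on all of $Q$,
$$
\Psi_j-w_jE=\kappa\gamma_j''\cdot u+\int r^{-2}e^{\kappa rv\cdot u}\,d\nu_j,\qquad\gamma_j''=\gamma_j'-\int r^{-1}v\,d\nu_j .
$$
The first integral tends to zero on $\Gamma_{b_j}$. So (10) and Lemma 1(a) give $\gamma_j''=0$.

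For $u\in S$, the identity $0=D-ED_*=\sum_je^{\kappa b_j\cdot u}(\Psi_j-w_jE)$ is now a sum of nonnegative terms. Hence every $\nu_j$ is zero. This gives $\alpha_j=w_j\alpha$ and $\gamma_j=w_j\gamma$. Summing over $j$ shows that $\alpha=0$ and $\gamma=0$. Thus $E=0$ and every $\Psi_j=0$.

**Step 4: The expert terms vanish.** Since $E=0$, we have $N_\ell=0$ on $Q$. Divide (6) by $\mathcal L_n$ and use $s_j/\mathcal L_n\to0$. This gives
$$
\sum_je^{\kappa b_j\cdot u}\big(\tilde g_j^{[\ell]}+\kappa\tilde q_j^{[\ell+1]}\big)=0\quad\text{on }Q .
$$
By Lemma 1(b), each bracket vanishes on $S$. Its two terms have opposite parity, so both vanish. Since $\tilde q_j$ has no constant term, $\tilde g_j=\tilde q_j=0$. This contradicts (8) and proves (a).

**Step 5: Least squares.** As in Gassiat and van Handel (2014), we work with normalized differences. For $\mathcal L(G)>0$, let $F_G=(f_G-f_*)/\mathcal L(G)$.

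By (5), Step 1 and Cauchy's estimates, $F_G(ru)=\sum_{\ell\le p}r^\ell\varphi_{G,\ell}(u)$, where every derivative of $\varphi_{G,\ell}$ is bounded on $[-\pi,\pi]^d$ uniformly in $G$. Multiply $\varphi_{G,\ell}$ by a smooth cutoff equal to one on $S$, and expand it in a Fourier series. This yields fixed functions $\chi_m$ with $|\chi_m|\le1$ such that
$$
F_G=\sum_mc_m(G)\chi_m,\qquad\sum_m\sup_G|c_m(G)|<\infty .
$$
Bounding the series term by term gives
$$
\mathbb E\sup_G\Big|\frac1n\sum_i\varepsilon_iF_G(X_i)\Big|+\mathbb E\sup_G\Big|\frac1n\sum_iF_G(X_i)^2-\|F_G\|_{L^2(\mu)}^2\Big|\le\frac C{\sqrt n}.
$$

By (a), $\|F_G\|_{L^2(\mu)}\ge c$. So, outside an event of probability $O(n^{-1/2})$, we have $n^{-1}\sum_iF_G(X_i)^2\ge c^2/2$ for all $G$. Outside that event, (2) gives
$$
\frac{c^2}2\,\mathcal L(\widehat G_n)\le2\sup_G\Big|\frac1n\sum_i\varepsilon_iF_G(X_i)\Big| .
$$
Since $\mathcal L$ is bounded, (b) follows. ∎

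### A.4 Proof of Theorem 4

Enlarge $p$ so that the truncated true experts satisfy (A.3). Write $f_G(ru)-f_*(ru)=\sum_\ell\varphi_\ell(u)r^\ell$ for $u\in S$ and small $r>0$.

Choose $r_0>0$ such that the density of $\mu$ is bounded below on $\{\|x\|\le r_0\}$ and $|\varphi_\ell|\le C(2r_0)^{-\ell}$ for all $G$ and $\ell$. Truncating the series at degree $L\ge p$ then leaves an error $O(2^{-L})$ on $[0,r_0]$.

We use the inequalities of Markov and Nikolskii in the following form. The coefficient of $r^m$ in a polynomial of degree at most $L+d$ is bounded by $C_mL^{2m+1}$ times its $L^2[0,r_0]$ norm. Apply this to $r^d\sum_{\ell\le L}\varphi_\ell(u)r^\ell$, square, and integrate over $u$. For $\ell\le p$ we obtain
$$
\|\varphi_\ell\|_{L^2(\sigma)}\le CL^{2(p+d)+1}\big(\|f_G-f_*\|_{L^2(\mu)}+2^{-L}\big).
$$

Now $f_{G^{(p)}}(ru)-f_{G_*^{(p)}}(ru)=\sum_{\ell\le p}\varphi_\ell(u)r^\ell$. Apply Theorem 3(a) to the truncated measures, with the uniform law on $\mathcal X$ in place of $\mu$. Truncation does not change $\Pi_G$, the routing probabilities, or the derivatives of order at most $p$ of the merged experts at the origin. Taking $L=\lceil\log_2n\rceil$ and using Theorem 1 proves the claim. ∎

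### A.5 Proof of Theorem 5

**Step 1: Translate and sweep.** In both cases, separation gives a unit vector $a$ with $a\cdot b_j\ge0$ for all $j$ and, after relabelling, $a\cdot b_1>0$. Let $I=\{j:a\cdot b_j=0\}$. In case (a) we choose $a$ so that $I$ is empty.

Let $L=L_n$, and let $\theta>0$ be a small constant. Put $\epsilon=\theta$ in case (a) and $\epsilon=\theta L^{-d}$ in case (b). Set $y_j=b_j-\epsilon a$.

- For $j\notin I$, we have $1-\|y_j\|\ge c\epsilon$. Put $\rho_j=\varpi_{y_j}$, so that $\rho_j\ge c\epsilon\sigma$.
- For $j\in I$, we have $0\le\|y_j\|-1\le\epsilon^2$. Put $\rho_j=\delta_{y_j/\|y_j\|}+\phi_j\sigma$, with $\phi_j$ from Lemma 2(b). Then $|\phi_j|\le C\theta\epsilon$.

These constants do not depend on $\theta$.

Consider the signed measure $G=\sum_jw_j\rho_j\otimes\delta_{h_j}$. Its numerator and denominator in (1) are those of $G_*$ multiplied by $e^{-\kappa\epsilon a\cdot x/\|x\|}$. This is exact in case (a), and it holds up to an error $C^L/L!$ in case (b).

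**Step 2: Restore positivity.** In case (a), $G$ is already positive. In case (b), for $j\in I$ let $\vartheta_j$ be a finitely supported probability measure on $\mathcal H$ with mean $h_1+t_0(h_1-h_j)$. The signed measure $t_0^{-1}\vartheta_j-(1+t_0^{-1})\delta_{h_1}$ has the same mass and first moment as $-\delta_{h_j}$.

Let $\phi_j^-$ be the negative part of $\phi_j$. Replace the term $-w_j\phi_j^-\sigma\otimes\delta_{h_j}$ of $G$ by
$$
w_j\phi_j^-\sigma\otimes\big(t_0^{-1}\vartheta_j-(1+t_0^{-1})\delta_{h_1}\big).
$$
This changes no integral of a function that is affine in $h$. For small $\theta$, the new negative terms are dominated by $\frac12w_1\rho_1\otimes\delta_{h_1}$.

In both cases we now have a positive measure $G$ whose marginal on $S$ is at least $c\epsilon\sigma$. In particular, $\sum_js_j\ge c\epsilon$. Its total mass lies between two positive constants, because its denominator does.

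**Step 3: A merged expert moves.** The polytope $\operatorname{conv}\{h_1,\dots,h_{k_*}\}$ has a vertex $h_j$ with $j\ne1$. Choose a bounded linear functional $\Lambda$ with $\Lambda(h_i-h_j)\ge1$ for all $i\ne j$. Then
$$
\Lambda\Big(\int_{V_j}(h-h_j)\,dG\Big)=\sum_{i\ne j}w_i\rho_i(V_j)\Lambda(h_i-h_j)\ge c\epsilon-C\theta\epsilon .
$$
Take $\theta$ small and normalize $G$. Then $\|\bar h_j^G-h_j\|_\infty\ge c\epsilon$. In case (a), this proves the first assertion.

**Step 4: Reduce the number of atoms.** We use the Richter–Tchakaloff theorem (see Bayer and Teichmann, 2006). For a finite positive measure on a measurable set and $m$ integrable functions, it gives a positive measure with at most $m$ atoms in that set and the same $m$ integrals.

The measure $G$ uses a finite set of experts that does not depend on $n$. For each such expert $h$ and each cell, apply the theorem on $V_j\times\{h\}$ to the polynomials in $b$ of degree at most $L$. On $S$ these form a space of dimension $O(L^{d-1})$.

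The resulting $G_n$ has $O(L^{d-1})$ atoms. It has the same merged experts and the same $s_j$ as $G$. By Taylor expansion of the exponential, $\|f_{G_n}-f_*\|_\infty\le C^L/L!$, which is at most $n^{-2}$ for large $n$. Finally, $W_2^2(\Pi_{G_n},\Pi_{G_*})\ge\sum_js_j\ge c\epsilon$. ∎

## Appendix B. Proof of Results for Perturbed Cosine Router MoE

We prove Theorem 6 by combining common replication (Zhang and Zhang, 2026) with moment matching (as in Wu and Yang, 2020).

Let $v=b_2-b_1$. Choose $\rho\in(0,1)$ such that $b_j+sv$ lies in the interior of $V_j$ for all $j$ and all $s\in[0,\rho]$. Let $L=L_n$ and $z_i=i\rho/L$ for $0\le i\le L$. Put
$$
G^0=\frac1{L+1}\sum_{i=0}^L\sum_{j=1}^{k_*}w_j\,\delta_{(b_j+z_iv,\,h_j)} .
$$
Replication multiplies the numerator and denominator by the same function. So $f_{G^0}=f_*$, while $\Pi_{G^0}\ne\Pi_{G_*}$. This proves the first assertion.

Let $l_i=\prod_{i'\ne i}(1-z_{i'})/(z_i-z_{i'})$ be the Lagrange weights for extrapolation to the point $1$. They satisfy $\sum_il_i=1$ and
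$$
|l_i|\le\frac{(L/\rho)^L}{i!\,(L-i)!}\le\Big(\frac{2e}\rho\Big)^L .
$$
With $\epsilon=w_1(\rho/2e)^L/(L+1)$, it follows that
$$
G_n=G^0+\epsilon\Big(\delta_{(b_2,h_1)}-\sum_il_i\,\delta_{(b_1+z_iv,\,h_1)}\Big)
$$
is a probability measure with at most $k_*(L+1)+1$ atoms.

For real $y$, the interpolation remainder gives
$$
\Big|e^y-\sum_il_ie^{z_iy}\Big|\le\frac{|y|^{L+1}e^{|y|}}{(L+1)!}.
$$
Taking $y=\kappa v\cdot T(x)$ shows that $\|f_{G_n}-f_*\|_\infty\le C^L/L!$, so $G_n$ is a twin. Finally,
$$
\bar h_2^{G_n}-h_2=\frac\epsilon{w_2+\epsilon}(h_1-h_2),\qquad\epsilon\ge e^{-CL_n}.
$$
This is the second assertion. ∎

## Appendix C. Auxiliary Results

### C.1 Proof of Lemma 1

Rotate so that $\omega=e_1$, and write $u=(u_1,u')$. Using $u_1^2=1-u'\cdot u'$, write the polynomial on $Q$ as $P_0(u')+u_1P_1(u')$. If this is nonzero, let $m'=\max(\deg P_0,1+\deg P_1)$.

Fix a real unit vector $\theta$ and let $u'=i\sqrt{t^2-1}\,\theta$. The polynomial divided by $t^{m'}$ then tends to $P_0^{[m']}(i\theta)+P_1^{[m'-1]}(i\theta)$. These two terms have opposite parity in $\theta$, and they are not both identically zero. So the limit is nonzero for some $\theta$, which forces $m'<m$. This proves (a).

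For (b), divide the relation by $e^{\kappa b_j\cdot u}$. This shows that $P_j\to0$ on $\Gamma_{b_j}$, and (a) applies. ∎

### C.2 Proof of Proposition 1

The proof has two parts.

**Lemma 3.** The common zero set $Z\subset Q$ of $D_*,N_{*,0},\dots,N_{*,p}$ has codimension at least two.

**Lemma 4.** Suppose that $0\in\mathcal K$. If $E$ is holomorphic on $Q$ and $|ED_*|\le Ct^2e^{\kappa t}$, then $E$ is a polynomial.

These lemmas imply the proposition. The quotients $D/D_*$ and $N_\ell/N_{*,\ell}$ agree wherever they are defined, so they glue to a holomorphic function $E$ on $Q\setminus Z$. By Lemma 3 and Riemann's extension theorem in codimension two, $E$ extends to $Q$. The identities $D=ED_*$ and $N_\ell=EN_{*,\ell}$ hold by continuity, and Lemma 4 applies.

**Proof of Lemma 3.** Suppose that $Z$ has an irreducible component $Z'$ of dimension $d-2\ge1$.

*Step 1: $Z'$ is algebraic.* Let $\overline Q=\{[u_0:u]:u\cdot u=u_0^2\}$ be the smooth projective closure of $Q$. Its hypersurface at infinity, $Q_\infty=\{u_0=0\}$, is irreducible because $d\ge3$.

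By (A.3), for each $i\ne j$ we can choose a homogeneous term $H_{ij}$ of $h_i-h_j$ that is not divisible by $x\cdot x$. This term does not vanish identically on the cone $x\cdot x=0$. Also, any three of the $b_j$ are affinely independent, since they lie on a sphere. Hence a generic real orthonormal pair $(e,e')$ has two properties:

- every $H_{ij}$ is nonzero at $e+\sqrt{-1}\,e'$;
- no nonzero vector in $\operatorname{span}(e,e')$ has the same inner product with three of the $b_j$.

We claim that the point $[0:e+\sqrt{-1}\,e']$ is not in the closure of $Z$. Suppose that a sequence $u\in Z$ tends to it. Then $t\to\infty$. Along a subsequence, $u/t$ tends to a unimodular multiple of $e+\sqrt{-1}\,e'$. So $\operatorname{Re}u/t$ tends to a unit vector in $\operatorname{span}(e,e')$, and eventually every $|H_{ij}(u)|$ is at least $c$.

Pass to a further subsequence on which fixed indices $i$ and $j$ give the largest and second largest values of $b_l\cdot\operatorname{Re}u$. The second property gives $(b_i-b_l)\cdot\operatorname{Re}u\ge ct$ for all $l\notin\{i,j\}$. Let $\ell=\deg H_{ij}$ and consider
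$$
N_{*,\ell}-h_j^{[\ell]}D_*=\sum_{l\ne j}w_l\,(h_l-h_j)^{[\ell]}(u)\,e^{\kappa b_l\cdot u}.
$$
The term $l=i$ dominates the sum, so the sum is eventually nonzero. This contradicts $u\in Z$ and proves the claim.

We now use the theorem of Thullen (1935) and Remmert and Stein (1953):

> Let $V$ be an irreducible hypersurface of a complex manifold $M$, and let $A$ be a closed analytic hypersurface of $M\setminus V$. If the closure of $A$ omits a point of $V$, then that closure is analytic in $M$.

It follows that the closure of $Z'$ is analytic in $\overline Q$. By Chow's theorem, it is algebraic.

*Step 2: Independence of exponentials.* We recall a classical fact. If polynomials $\phi_a$ have pairwise nonconstant differences on $Z'$, then the $e^{\phi_a}$ are linearly independent over the rational functions on $Z'$.

To prove it, take a shortest nontrivial relation and divide by its first term. It becomes $1+\sum_{a\ge2}R_ae^{\phi_a-\phi_1}=0$. Differentiating along any rational vector field gives a shorter relation, whose coefficients must all vanish. So $R_2e^{\phi_2-\phi_1}$ is a nonzero constant, and $e^{\phi_2-\phi_1}$ is rational.

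Restrict to a general algebraic curve in $Z'$. On its smooth completion, the nonconstant function $\phi_2-\phi_1$ has a pole. Its exponential has an essential singularity there, which is a contradiction.

*Step 3: Conclusion.* Call $i$ and $j$ equivalent if $(b_i-b_j)\cdot u$ is constant on $Z'$. By Step 2, the part of $D_*$ and of each $N_{*,\ell}$ indexed by one equivalence class vanishes on $Z'$. So no class is a singleton.

No class has three elements either. Otherwise, $Z'$ would lie in an affine space of dimension $d-2$ cut out by two independent real linear forms, and would therefore equal it. But $Q$ contains no line with a real direction.

Let $\{i,j\}$ be a class, and put $v=(b_i-b_j)/\|b_i-b_j\|$. Then $v\cdot u$ equals a constant $z_0$ on $Z'$. The relation from $D_*$ gives
$$
e^{\kappa\|b_i-b_j\|z_0}=-w_j/w_i,
$$
so $z_0\notin\mathbb R$. The other relations then show that every $(h_i-h_j)^{[\ell]}$ vanishes on $Z'$.

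The section $Q\cap\{v\cdot u=z_0\}$ is the quadric $y\cdot y=1-z_0^2\ne0$ in $d-1\ge2$ variables. It is irreducible, so it equals $Z'$. The cone over it is dense in the zero set of
$$
(v\cdot x)^2-z_0^2\,x\cdot x .
$$
This form is nondegenerate, and it is irreducible because $d\ge3$. Hence it divides every $(h_i-h_j)^{[\ell]}$, contrary to (A.3). ∎

**Proof of Lemma 4.** We treat $E$ as the far field of a solution of $\Delta U=U$, and show that the source of this solution is a single point. The method uses Weyl's plane-wave representation and is modelled on the convex scattering support of Kusiak and Sylvester (2003).

*Step 1: Exponential growth.* Every point of $Q$ has the form $u(\rho)$ for some $\rho\ge1$, where
$$
u(z)=\frac{z+z^{-1}}2\,\omega+i\,\frac{z-z^{-1}}2\,\theta
$$
and $(\omega,\theta)$ is a real orthonormal pair. On the circle $|z|=\rho$ we have $t=(\rho+\rho^{-1})/2$.

The mean of $\log|D_*(u(z))|$ over this circle is convex in $\log\rho$. It is also even in $\log\rho$, because $u(1/\bar z)=\overline{u(z)}$. So it is at least its value at $\rho=1$, which is at least $-\kappa$.

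Since $\log|D_*|\le\kappa\rho$, the mean of $\log^-|D_*|$ is at most $2\kappa\rho$. Hence the mean of $\log^+|E|$ is at most $C\rho$ for $\rho\ge1$. For $\rho\ge2$, apply the sub-mean inequality on the disc $|z-\rho|\le\rho/2$. All constants are independent of $(\omega,\theta)$, so
$$
|E|\le Ce^{At}\quad\text{on }Q
$$
for some $A\ge2\kappa$.

*Step 2: A potential that does not depend on the direction.* For $z\in\mathbb R^d$ and $\omega\in S$, define
$$
U_\omega(z)=\int_{\omega^\perp}E(u)\,e^{-z\cdot u}\,\frac{d\zeta}t,\qquad u=t\omega+i\zeta\in\Gamma_\omega .
$$
The integral converges for $z\cdot\omega>A$. Since $u\cdot u=1$, it satisfies $\Delta U_\omega=U_\omega$.

Fix $z$ with $z\cdot\omega>A$, and put $\Phi(u)=E(u)e^{-z\cdot u}$. Let $O_s$ be the rotation by angle $s$ from $\omega$ towards a unit vector $\theta\perp\omega$. Then $U_{O_s\omega}(z)=\int\Phi(O_su)\,d\zeta/t$, with $u\in\Gamma_\omega$. Writing $\zeta_\theta=\zeta\cdot\theta$, we have
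$$
\frac d{ds}\Big|_{s=0}O_su=t\theta-i\zeta_\theta\,\omega=-it\,\frac{\partial u}{\partial\zeta_\theta}.
$$
Therefore
$$
\frac d{ds}\Big|_{s=0}U_{O_s\omega}(z)=-i\int\frac\partial{\partial\zeta_\theta}\big[\Phi(u)\big]\,d\zeta=0 .
$$
Differentiation under the integral is justified by the bound $|\partial_sE(O_su)|\le Cte^{At}$. That bound is Cauchy's estimate on complex discs of radius $1/t$ in $s$.

Thus $\omega\mapsto U_\omega(z)$ is constant on the connected cap $\{\omega:z\cdot\omega>A\}$.

*Step 3: Continuation to $\mathbb R^d\setminus\{0\}$.* Fix a small $\delta>0$. If $\|\omega-b_j\|\le\delta$, then the $j$-th term dominates $D_*$ on $\Gamma_\omega$ for large $t$. So, uniformly in such $\omega$,
$$
|E|\le Ct^2e^{\kappa t(1-b_j\cdot\omega)}\quad\text{on }\Gamma_\omega .
$$
Hence $U_\omega$ is real analytic on the half-space where
$$
\operatorname{gap}_\omega(z):=(z+\kappa b_j)\cdot\omega-\kappa
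$$
is positive. On that half-space, $|U_\omega(z)|\le C(1+\operatorname{gap}_\omega(z)^{-d})$.

Consider two such half-spaces, with directions $\omega$ and $\omega'$. If $\omega'=-\omega$, they are disjoint. Otherwise their intersection is convex and contains the nonempty open set $\{z\cdot\omega>A,\ z\cdot\omega'>A\}$. By Step 2 and analyticity, $U_\omega=U_{\omega'}$ on the whole intersection. So these functions glue to a single solution $U$ of $\Delta U=U$.

Let $z\ne0$. Since $0\in\mathcal K$, some $j$ has $z\cdot b_j\ge0$. Put $s=\min(\delta/2,\|z\|/\kappa)$, and let $\omega$ be the direction of $b_j+sz/\|z\|$. Then $\|\omega-b_j\|\le\delta$ and
$$
\operatorname{gap}_\omega(z)\ge\kappa\big(\big\|b_j+sz/\|z\|\big\|-1\big)\ge\kappa\big(\sqrt{1+s^2}-1\big).
$$
So $U$ is defined on all of $\mathbb R^d\setminus\{0\}$, and $|U(z)|\le C(1+\|z\|^{-2d})$.

*Step 4: Identification of the source.* By this bound, $U$ extends to a tempered distribution on $\mathbb R^d$. The distribution $(1-\Delta)U$ is supported at the origin, so it equals $P(-\nabla)\delta_0$ for a polynomial $P$.

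The operator $1-\Delta$ is injective on tempered distributions. Hence $U=P(-\nabla)\Upsilon$, where $\Upsilon$ has Fourier transform $(1+\|\xi\|^2)^{-1}$. Integrating first in the direction $\omega$ in the inversion formula gives Weyl's identity,
$$
\Upsilon(z)=c_d\int_{\omega^\perp}e^{-z\cdot u}\,\frac{d\zeta}t\quad\text{for }z\cdot\omega>0,\qquad c_d=\tfrac12(2\pi)^{1-d}.
$$
Therefore $\int(E-c_dP)(u)\,e^{-z\cdot u}\,d\zeta/t=0$ for $\omega=b_1$ and all $z$ with $z\cdot\omega>A$.

Fix $z\cdot\omega$ and apply uniqueness of the Fourier transform on $\omega^\perp$. This gives $E=c_dP$ on $\Gamma_\omega$, and hence on $Q$. ∎

### C.3 Proof of Lemma 2

**(a)** This is classical balayage for equation (3). For continuous $\phi$ on $S$, let $v_\phi$ solve $\Delta v=\kappa^2v$ in the unit ball with boundary values $\phi$. By the maximum principle, $v_\phi(y)=\int\phi\,d\varpi_y$ for a positive measure $\varpi_y$. By (3), this measure reproduces $e^{\kappa y\cdot u}$ for every $u\in S$.

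Now let $\phi\ge0$. Rotational symmetry gives $v_\phi(0)=c\int\phi\,d\sigma$ with $c>0$. Harnack's inequality then gives $v_\phi\ge c\int\phi\,d\sigma$ on $\{\|y\|\le1/2\}$.

On the remaining annulus, compare $v_\phi$ with the radial solution that equals one on the inner sphere and zero on $S$. By Hopf's lemma, this solution is at least $c(1-\|y\|)$. This proves the lower bound on $\varpi_y$.

**(b)** Let $\mathsf Z_\ell$ be the reproducing kernel of the spherical harmonics of degree $\ell$ in $L^2(\sigma)$. It satisfies $|\mathsf Z_\ell|\le C(1+\ell)^{d-2}$. For $\omega,u\in S$, the Funk–Hecke formula gives
$$
e^{\kappa r\omega\cdot u}=\sum_{\ell\ge0}A_\ell(r)\mathsf Z_\ell(\omega,u),\qquad
A_\ell(r)=\frac{(\kappa r/2)^\ell}{(d/2)_\ell}\sum_{m\ge0}\frac{(\kappa r/2)^{2m}}{m!\,(\ell+d/2)_m},
$$
where $(\cdot)_m$ is the rising factorial.

On $[0,2]$, the last series is at least one, and both it and its derivative are bounded uniformly in $\ell$. Hence $A_\ell(r)\le C\kappa^\ell/\ell!$ on $[0,2]$, and
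$$
\Big|\frac{A_\ell(1+\eta)}{A_\ell(1)}-1\Big|\le C(1+\ell)\eta\qquad(\ell\le L).
$$
Take
$$
\phi(b)=\sum_{\ell\le L}\Big(\frac{A_\ell(1+\eta)}{A_\ell(1)}-1\Big)\mathsf Z_\ell\big(y/\|y\|,\,b\big).
$$
Then $|\phi|\le C\eta L^d$. In the expression to be bounded, all harmonics of degree at most $L$ cancel. The remaining ones sum to at most $C^L/L!$. ∎

### C.4 Distinctness cannot replace (A.3)

Let $\kappa=1$ and $q(x)=x_1^2+\frac{\pi^2}4\|x\|^2$. Take $G_*=\frac12\delta_{(e_1,q)}+\frac12\delta_{(-e_1,-q)}$, and let $\mathcal H$ be a large ball of quadratic polynomials. For $u\in S$,
$$
\frac{\cosh u_1}{q(u)}=\frac1\pi\int_{-1}^1\cos(\pi s/2)\,e^{su_1}\,ds .
$$
By Lemma 2(a), this equals $\int e^{b\cdot u}\,d\rho(b)$ for a finite positive measure $\rho\ge c\sigma$ on $S$.

Replace the experts $\pm q$ by $\pm(q+\epsilon\|x\|^2)$, and add the zero expert with embeddings distributed as $\epsilon\rho$. The numerator and denominator of (1) are both multiplied by $1+\epsilon/q(u)$. After normalization, we obtain a mixing measure with $f_G=f_*$ and $\Pi_G\ne\Pi_{G_*}$, although the true experts are distinct and $0$ lies in the relative interior of $\mathcal K$.
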